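# How Much Focus Helps Discovery: Asymptotically Optimal Thresholds for Unknown Items under Replacement Privacy with One Item per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private discovery protocols report which strings from an unknown domain are held by many clients. The protocol of Jiang et al. does this by thresholding counts perturbed with Laplace noise. We determine how far this step can be improved when each of $n$ clients holds one item and neighboring datasets differ by replacing one client's item. Our results concern $(\epsilon,\delta)$-private mechanisms without false positives, for fixed $\epsilon$, $\delta\to0$, $n\ge\ln^2(1/\delta)$, and a domain of more than $n$ items. Let $L=\ln(1/\delta)$ and $B=\min\{L,\ln(1/\beta)\}$. The smallest count at which a miss probability of at most $\beta\le1/2$ can be guaranteed is

$$\frac{1+o(1)}{\epsilon}\Big(L+B+2\sqrt{w(L-w)}+2\sqrt{w(B-w)}\Big),\qquad w=\min\Big\{\ln n,\frac{LB}{L+B}\Big\}.$$

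The upper bound comes from a two-parameter family of correlated noise distributions. The lower bound shows that every mechanism is matched to first order by one member of this family, for all $\beta\le1/2$ at once. For discovery with certainty there is a transition at $\delta=n^{-2}$. Clipped Laplace noise is optimal to first order for larger $\delta$, while for smaller $\delta$ correlation saves up to a factor of two.

## 1. Introduction

Differential Privacy (DP) [2] limits what a released statistic reveals about any one client. Before a server can estimate the frequencies of URLs or newly coined words, it must learn which strings occur at all. The standard tool is the stability-based histogram [3], [4], which adds Laplace noise to each nonzero count and releases the items above a threshold.

Jiang, Zhang, Lu, Du, and Yan [1] study both tasks. For frequency estimation, they divide the privacy budget unevenly between true and false inclusions and tune the division to a target frequency. For discovery, an auxiliary server runs the stability-based histogram on hashed messages. They observe that its threshold and noise scale should be chosen to suit the application. This raises two questions. Does a tuned division of the budget also help discovery, and how much could any other release rule gain?

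When neighboring datasets differ by adding or removing a client, there is nothing to tune. One rule, essentially truncated Laplace thresholding, maximizes the release probability at every count [5], [6]. However, the neighboring relation in [1, Section 2.1] changes the value of one entry. This is also the relation used by the local and shuffle guarantees with which their discovery protocol is composed. A replacement raises one count and lowers another, so privacy constrains the joint law of two release decisions, and the known optimality argument is no longer tight.

We solve this case to first order, for one item per client and under the assumptions stated in the abstract. Our contributions are the following.

1. We construct Focused Thresholding (FT), which changes only the noise and threshold used by the auxiliary server of [1]. It divides the budget unevenly between upward and downward noise, and it correlates the rare deviations across items.

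2. We prove a lower bound for arbitrary mechanisms. For each one, some setting of FT is as good, up to a factor $1+o(1)$, at every miss probability $\beta\le1/2$.

3. We obtain the optimal threshold in closed form. Laplace thresholding needs about $2(L+B)/\epsilon$ copies of an item, and the best rule with independent decisions needs about $(\sqrt L+\sqrt B)^2/\epsilon$. Correlation lowers the leading term exactly when $1/\ln n>1/L+1/B$.

4. We derive a trade-off between two targets when $\delta\ge n^{-2}$. We also find the leading constants for discovering all frequent items together and for histograms with a guaranteed error bound.

## 2. Preliminaries

### 2.1. Privacy Model

A dataset is $X\in\mathcal D^n$, where $n$ is public and $\mathcal D$ is a countable domain with $|\mathcal D|>n$. We write $f(d)$ for the number of clients holding $d$.

**Definition 1 (Replacement DP).** A mechanism $M$ is $(\epsilon,\delta)$-DP if, for all $X,X'$ that differ in one entry and all events $\mathcal E$,
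$$\Pr[M(X)\in\mathcal E]\le e^\epsilon\Pr[M(X')\in\mathcal E]+\delta .$$

### 2.2. Discovery Mechanisms

A *discovery mechanism* outputs a subset of $\{d:f(d)>0\}$. It may use the whole dataset in any way. It is an *independent rule* if it releases each item independently, with probability $\pi(f(d))$ for some function $\pi$.

**Utility Definition.** Let $\operatorname{miss}_M(t)$ be the supremum, over datasets and items of count $t$, of the probability that the item is not released. The *discovery threshold* $T_M(\beta)$ is the least integer $T\ge1$ such that $\operatorname{miss}_M(t)\le\beta$ for all $T\le t\le n$.

For $\beta\in[0,1/2]$ we write
$$L=\ln\frac1\delta,\qquad N=\ln n,\qquad B=\min\Big\{L,\ln\frac1\beta\Big\},\qquad \theta=\sqrt{\frac{\ln L}{L}} .$$

**Standing assumptions.** Throughout, $\epsilon>0$ is fixed, $L$ is sufficiently large in terms of $\epsilon$, and $n\ge L^2$. Constants in $O(\cdot)$ depend only on $\epsilon$. In particular, they are uniform in $n$ and $\beta$.

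**Remark 1.** The noise scale $1/\epsilon$ in [1, Theorem 4], taken from [3], is the calibration for adding or removing a client. It does not suffice for Definition 1. Take a threshold $\tau\ge2$ and two items with counts $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$. The event that the first is released and the second is not has probability at least $e^{-\epsilon}/4$. Moving one client from the first item to the second divides this probability by $e^{2\epsilon}$. Our baseline is therefore the usual replacement calibration with scale $2/\epsilon$ [4], for which $\epsilon T(\beta)=2(L+B)+O(1)$ when $\beta\ge\delta$.

## 3. Related Works

### 3.1. Item Discovery with Unknown Domain

Stability-based histograms go back to Korolova et al. [3] and Bun et al. [4]. Balcer and Vadhan [8] give lower bounds for private histograms up to constant factors.

The closest results to ours are those of Desfontaines et al. [5] and Cohen et al. [6]. They find the optimal release probabilities when a single count changes by one, giving $\epsilon T(\beta)=L+B+O(1)$ with no dependence on $n$. Harrison and Manurangsi [7] extend this to approximate Rényi DP. For certain parameters, they also show that no mechanism is best on every dataset when neighbors may be at $\ell_1$ distance two. That relation contains more pairs than replacement, and their result does not determine a threshold. Private set union [9] allows several items per client, which we do not consider.

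### 3.2. Noise Design

Uneven division of a budget appears in optimized unary encoding [10] and in the targeted sketch of [1], which prompted this work. The maximum in our noise density is borrowed from the $K$-norm and $\ell_\infty$ mechanisms [11], [12]. Bounded independent noise is studied in [13], [14]. Lebeda and Retschmeier [15] use correlated Gaussian noise to lower the threshold when many counts move in the same direction. Under replacement the two counts move in opposite directions, and we use a different correlation.

Our lower bound conditions on an empirical statistic to make exchangeable variables nearly independent, in the spirit of finite de Finetti theorems [16]. Their additive errors are too large for events of probability close to $\delta$, so we prove a relative error estimate that is compatible with the privacy inequality.

## 4. Focused Thresholding

### 4.1. The Focused Thresholding (FT) Framework

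FT has two *budget shares* $\rho,\sigma>0$ with $\rho+\sigma\le1$. For a breakpoint $h\ge0$ and $x,y\ge0$, define
$$U_h(x)=\frac{\min\{x,h\}}{\rho}+\frac{(x-h)^+}{1-\sigma},\qquad V_h(y)=\frac{\min\{y,h\}}{\sigma}+\frac{(y-h)^+}{1-\rho}. \tag{1}$$
Roughly, the noise will exceed $U_h(x)$ with probability $e^{-x}$ and fall below $-V_h(y)$ with probability $e^{-y}$. Both functions are nondecreasing in $h$. When $\rho+\sigma=1$, they equal $x/\rho$ and $y/\sigma$ for every $h$.

**Preparation.** Set
$$m=n+1,\qquad \nu=\ln(1+mL),\qquad \lambda=1-\frac1L,\qquad \Lambda=\frac{L+\ln(8+8e^\epsilon)}{\lambda}.$$
Define $\ell:\mathbb R\to[0,\infty)$ by $\ell(U_\nu(x))=\ell(-V_\nu(x))=x$. Split it into a central part $\phi=\min\{\ell,\nu\}$ and a tail part $\psi=(\ell-\nu)^+$. The noise vector $z\in\mathbb R^m$ has density proportional to $e^{-H(z)}$, where
$$H(z)=\sum_{k=1}^m\phi(z_k)+\max_{1\le k\le m}\psi(z_k). \tag{2}$$

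> **Algorithm 1: Focused Thresholding**
>
> **Input:** the nonzero counts $f(d)$ and the parameters $n,\epsilon,\delta,\rho,\sigma$.
>
> 1. Draw $z$ according to (2), and assign a distinct coordinate $z_d$ to each item with $f(d)>0$.
> 2. Clip $z_d$ to $[-V_\nu(\Lambda),U_\nu(\Lambda)]$, obtaining $\bar z_d$.
> 3. Set $\hat f(d)=f(d)+\bar z_d/\epsilon$.
> 4. Release $d$ and $\hat f(d)$ if $\hat f(d)>U_\nu(\Lambda)/\epsilon$.

A replacement shifts one noise coordinate up and another down. With independent noise, the two privacy losses add. In (2), when both coordinates are in the tails, only the larger loss counts. The tails can therefore decay at rates $1-\sigma$ and $1-\rho$, whose sum may exceed one.

### 4.2. Theoretical Analysis of FT

**Theorem 1 (Privacy of FT).** *For all $\rho,\sigma>0$ with $\rho+\sigma\le1$, Algorithm 1 is $(\epsilon,\delta)$-DP, including the released noisy counts.*

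Its utility is described by
$$\Phi_{\rho,\sigma}(B)=U_N(L)+V_N(B).$$

**Theorem 2 (Utility of FT).** *For every $\beta\in[0,1/2]$,*
$$\epsilon\,T_{\rm FT}(\beta)\le U_\nu(\Lambda)+V_\nu\Big(\min\Big\{\Lambda,\frac{\ln(2/\beta)}{\lambda}\Big\}\Big)+\epsilon .$$
*If $\rho,\sigma\ge\theta$, the right side is at most $(1+O(\theta))\,\Phi_{\rho,\sigma}(B)$.*

**Remark 2.** When $\rho+\sigma=1$, both theorems also hold if the coordinates of $z$ are independent with the asymmetric Laplace density $\rho\sigma e^{-\ell}$. This version of FT is an independent rule.

### 4.3. Optimal FT for a Targeted Miss Probability

**Lemma 1.** *Let $0<B\le L$ and $w=\min\{N,LB/(L+B)\}$. The minimum of $\Phi_{\rho,\sigma}(B)$ over $\rho,\sigma>0$ with $\rho+\sigma\le1$ is*
$$F=L+B+2\sqrt{w(L-w)}+2\sqrt{w(B-w)} .$$
*It is attained at*
$$\rho=\frac{\sqrt w}{\sqrt w+\sqrt{B-w}},\qquad \sigma=\frac{\sqrt w}{\sqrt w+\sqrt{L-w}} .$$
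*The minimum subject to $\rho+\sigma=1$ is $(\sqrt L+\sqrt B)^2$. It exceeds $F$ if and only if $N<LB/(L+B)$.*

## 5. Limits of Discovery with Unknown Domain

### 5.1. The Lower Bound

**Theorem 3 (Lower bound for all mechanisms).** *Under the standing assumptions, let $M$ be an $(\epsilon,\delta)$-DP discovery mechanism. There are $\rho,\sigma\ge\theta$ with $\rho+\sigma\le1$ such that*
$$\epsilon\,T_M(\beta)\ge(1-O(\theta))\,\Phi_{\rho,\sigma}(B)\qquad\text{for all }\beta\in[0,1/2].$$
*If $\delta\ge n^{-2}$, or if $M$ is an independent rule, one can take $\rho+\sigma=1$.*

The proof runs $M$ on a random dataset with many items of each small count. An outcome whose probability is well above $1/n$ then happens to many items in the same run, so its rate can be read from the output. Conditional on a noisy record of these rates, that outcome is nearly independent of the decision on another item. The two privacy losses must then add. Correlation can help only when both outcomes are rarer than about $1/n$, which is where FT uses it.

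**Theorem 4 (Optimal discovery threshold).** *Under the standing assumptions, for every $\beta\in[0,1/2]$,*
$$\min_M T_M(\beta)=(1\pm O(\theta))\,F/\epsilon,$$
*where $M$ ranges over all $(\epsilon,\delta)$-DP discovery mechanisms and $F$ is given in Lemma 1. Over independent rules, the minimum is $(1\pm O(\theta))(\sqrt L+\sqrt B)^2/\epsilon$.*

### 5.2. Consequences

The first consequence shows that a target has to be chosen. Approaching the best median threshold $L/\epsilon$ makes certain discovery arbitrarily more expensive.

**Corollary 1 (Trade-off between targets).** *Let $\delta\ge n^{-2}$ and fix $c\in(1,2]$. If an $(\epsilon,\delta)$-DP discovery mechanism has $T_M(1/2)\le(c+o(1))L/\epsilon$, then*
$$T_M(0)\ge\Big(\frac{c^2}{c-1}-o(1)\Big)\frac L\epsilon .$$
*FT with $\rho=1/c$ and $\sigma=1-\rho$ attains both values to first order.*

**Corollary 2 (All frequent items).** *Consider $(\epsilon,\delta)$-DP discovery mechanisms that, on every dataset, release all items of count at least $T$ together with probability at least $1/2$. The least possible $T$ is*
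$$(1\pm O(\theta))\big(\sqrt L+\sqrt{\min\{N,L\}}\big)^2/\epsilon .$$

**Corollary 3 (Histograms with guaranteed error).** *Consider $(\epsilon,\delta)$-DP mechanisms that estimate $f(d)$ for every $d\in\mathcal D$ within error $E$ with probability one. Absent items need not be estimated by zero. The least possible $E$ is*
$$(1\pm O(\theta))\big(L+2\sqrt{w(L-w)}\big)/\epsilon,\qquad w=\min\{N,L/2\}.$$

Thus the error $2L/\epsilon$ of clipped Laplace noise is optimal to first order when $\delta\ge n^{-2}$. When $N=o(L)$, it can be halved.

## 6. Discussion

### 6.1. Scope of the Guarantees

FT needs only $n$ and the multiplicities of the hashed messages, which the auxiliary server of [1] already has. As in [1, Theorem 4], the privacy guarantee covers the released output and not the auxiliary server's own view. The lower bound applies even to a trusted curator who sees every client's item.

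### 6.2. Remarks for Implementation

**Sampling.** Appendix A writes (2) as a mixture. One first draws a shared radius $r$ whose density is proportional to $e^{-r}$ times a polynomial with nonnegative coefficients, which is a finite mixture of Gamma densities. Given $r$, the coordinates are independent with a piecewise exponential density. Sampling therefore takes $O(n)$ real arithmetic operations.

**Finite parameters.** The gain from correlation is asymptotic and requires $\delta$ well below $n^{-2}$. Uneven shares already help at ordinary parameters. Take the independent noise of Remark 2 without clipping, and use the threshold $\tau=1+\ln(\sigma/\delta)/(\rho\epsilon)$, where $\delta\le\sigma$. This rule is $(\epsilon,\delta)$-DP (Appendix A), and for $0<\beta\le\rho$ its discovery threshold is
$$\Big\lceil\tau+\frac{\ln(\rho/\beta)}{\sigma\epsilon}\Big\rceil, \tag{3}$$
provided this is at most $n$.

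## 7. Key Results in Numbers

The first table lists the limit of $\epsilon T(\beta)/L$. The last column shows the optimum for add/remove neighbors for comparison.

| Regime | Laplace | Best independent rule | Optimal | Add/remove |
|---|---|---|---|---|
| constant $\beta>0$ | 2 | 1 | 1 | 1 |
| $\beta=\delta\ge n^{-2}$ | 4 | 4 | 4 | 2 |
| $\beta=\delta=n^{-5}$ | 4 | 4 | 3.6 | 2 |
| $\beta=\delta=n^{-10}$ | 4 | 4 | 3.2 | 2 |
| $\beta=\delta=n^{-\omega(1)}$ | 4 | 4 | 2 | 2 |

The second table evaluates (3) at $\epsilon=1$ and $\delta=10^{-10}$. These values are achievable, but we do not claim that they are exactly optimal.

| $\beta$ | Threshold for $\rho=1/2$ | Tuned $\rho$ | Tuned threshold |
|---|---|---|---|
| 0.5 | 46 | 0.90 | 30 |
| 0.1 | 49 | 0.75 | 38 |
| 0.01 | 54 | 0.70 | 47 |

## 8. Conclusion

For one item per client, fixed $\epsilon$, and small $\delta$, we have determined to first order the best discovery thresholds under replacement privacy. Two budget shares suffice to match any mechanism. The best shares depend on the targeted miss probability and, when $\delta$ and $\beta$ are small enough, on the number of clients. The exact optimum at finite parameters remains open.

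## Appendix A. Proofs of Theorems 1 and 2

Both proofs use only the exchangeability of the noise and the following lemma.

**Lemma 2.**

*(a) For $k\ne k'$ and $s\in\mathbb R$, we have $|H(z+s(e_k-e_{k'}))-H(z)|\le|s|$.*

*(b) For $x\ge0$, both $\Pr[z_k\ge U_\nu(x)]$ and $\Pr[z_k\le-V_\nu(x)]$ are at most $2e^{-\lambda x}$.*

*Proof.* (a) The function is continuous and piecewise linear in $s$. Since $k$ and $k'$ can be exchanged, it suffices to bound its right derivative by $1$.

For the rising coordinate, the growth rates of $(\phi,\psi)$ are bounded either by $(\rho,0)$ or by $(0,1-\sigma)$. For the falling coordinate, they are bounded either by $(\sigma,0)$ or by $(0,1-\rho)$. The rates of $\phi$ add, while the maximum grows no faster than its fastest term. The four combinations give
$$\rho+\sigma,\qquad \rho+(1-\rho),\qquad (1-\sigma)+\sigma,\qquad \max\{1-\sigma,1-\rho\},$$
and each is at most $1$.

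(b) We have $e^{-\max_k\psi(z_k)}=\int_0^\infty e^{-r}\prod_k\mathbf 1\{\psi(z_k)\le r\}\,dr$. Put $A(r)=\int_{\{\psi\le r\}}e^{-\phi(u)}du=A_0+A_1r$, where
$$A_0=(1-e^{-\nu})\Big(\frac1\rho+\frac1\sigma\Big),\qquad A_1=e^{-\nu}\Big(\frac1{1-\sigma}+\frac1{1-\rho}\Big).$$
Thus $e^{-H}$ is integrable, and $z$ can be generated in two steps. First draw $r\ge0$ with density $g(r)\propto e^{-r}A(r)^m$. Then draw the coordinates independently with density $e^{-\phi}\mathbf 1\{\psi\le r\}/A(r)$.

Since $\rho+\sigma\le1$, we have $A_1/A_0\le1/(e^\nu-1)=1/(mL)$. Hence $(\ln g)'\le-\lambda$. This gives $g(r+s)\le e^{-\lambda s}g(r)$, and so $\Pr[r\ge s]\le e^{-\lambda s}$. The density of $z_k$ at $u$ is therefore at most
$$e^{-\phi(u)-\lambda\psi(u)}/A_0\le e^{-\lambda\ell(u)}/A_0 .$$
On the positive axis $\ell'\ge\rho$, so
$$\Pr[z_k\ge U_\nu(x)]\le\frac{e^{-\lambda x}}{\lambda\rho A_0}\le\frac{e^{-\lambda x}}{\lambda(1-e^{-\nu})}\le2e^{-\lambda x}$$
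for $L\ge4$. The lower tail is the same with $\sigma$ in place of $\rho$. ∎

**Proof of Theorem 1.** Let $X,X'$ be neighbors, with counts $f,f'$ that differ at the items $d,d'$. At most $m$ items occur in $X$ or $X'$. Pad this set to exactly $m$ indices, giving the new ones count zero. By exchangeability, we may assign one noise coordinate to each index in both runs. An index of count zero never passes Step 4, so this does not alter either output law.

By Lemma 2(a), the densities of $\epsilon f+z$ and $\epsilon f'+z$ are within a factor $e^\epsilon$ of each other. Clipping the noise outside $\{d,d'\}$ is the same post-processing in both runs, because those counts agree. By Lemma 2(b), clipping at $d,d'$ changes the vector with probability at most $\delta_0=8e^{-\lambda\Lambda}=\delta/(1+e^\epsilon)$. Step 4 is post-processing. Hence
$$\Pr[{\rm FT}(X)\in\mathcal E]\le e^\epsilon\big(\Pr[{\rm FT}(X')\in\mathcal E]+\delta_0\big)+\delta_0=e^\epsilon\Pr[{\rm FT}(X')\in\mathcal E]+\delta .\qquad∎$$

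**Proof of Theorem 2.** Let $y\le\Lambda$. An item with $\epsilon f(d)>U_\nu(\Lambda)+V_\nu(y)$ is missed only if $\bar z_d<-V_\nu(y)$. This has probability at most $2e^{-\lambda y}$, and it is impossible when $y=\Lambda$. The first claim follows.

If $\rho,\sigma\ge\theta$, the functions in (1) are $(1/\theta)$-Lipschitz in both the argument and the breakpoint. Moreover, $\nu=N+O(\ln L)$, $\Lambda=L+O(1)$, and $\min\{\Lambda,\ln(2/\beta)/\lambda\}=B+O(1)$. The bound is thus $\Phi_{\rho,\sigma}(B)+O(\ln L/\theta)$. Finally, $\ln L/\theta=\theta L$ and $\Phi_{\rho,\sigma}(B)\ge L$. ∎

**The independent versions.** For the noise of Remark 2, take $H=\sum_k\ell(z_k)$. Lemma 2(a) holds because $\rho+\sigma=1$. For $u\ge0$ the tails are $\Pr[z_k>u]=\sigma e^{-\rho u}$ and $\Pr[z_k<-u]=\rho e^{-\sigma u}$. These give Lemma 2(b), and hence Remark 2, as well as formula (3).

It remains to check the privacy of the rule in Section 6.2, which releases an item of count one with probability exactly $\delta$. There are three cases.

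- If both changed items occur in both datasets, Lemma 2(a) bounds the loss by $\epsilon$.
- If exactly one changed item is absent from one dataset, the output laws have the form $P$ and $(1-\delta)Q+\delta Q'$, with $P$ and $Q$ within a factor $e^\epsilon$. This gives Definition 1 in both directions.
- If each changed item occurs in only one dataset, the output laws are within total variation distance $\delta$.

## Appendix B. Proof of Lemma 1

For $u,v>0$, Cauchy–Schwarz gives $u/s+v/(1-s)\ge(\sqrt u+\sqrt v)^2$, with equality at $s=\sqrt u/(\sqrt u+\sqrt v)$. This settles the case $\rho+\sigma=1$.

Let $N_c=LB/(L+B)$, and note that $N_c<B\le L$. For $N\le N_c$,
$$\Phi_{\rho,\sigma}(B)=\Big(\frac N\rho+\frac{B-N}{1-\rho}\Big)+\Big(\frac N\sigma+\frac{L-N}{1-\sigma}\Big).$$
Minimizing the two brackets separately gives the stated value and shares. The condition $\rho+\sigma\le1$ is equivalent to $\rho\sigma\le(1-\rho)(1-\sigma)$. For these shares it reads $N^2\le(L-N)(B-N)$, that is, $N\le N_c$. So the shares are feasible, and they sum to one exactly when $N=N_c$. The minimizer is unique, so for $N<N_c$ the minimum is strictly below $(\sqrt L+\sqrt B)^2$.

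For $N>N_c$, monotonicity of (1) in the breakpoint shows that the minimum is at least its value at $N_c$. The shares that are optimal at $N_c$ sum to one, so they attain that value for every $N$. ∎

## Appendix C. Proof of Theorem 3

We first prove three auxiliary lemmas. Put
$$K=\lfloor L^2/2\rfloor,\qquad \kappa=10\ln L,\qquad \bar\epsilon=\epsilon+5/L,$$
$$L'=L-2\kappa,\qquad N'=(N-\kappa)^+,\qquad B'=(B-2\kappa)^+ .$$
The first lemma is the standard one-item bound, as in [5].

**Lemma 3.** *For $\beta\le1/2$, we have $\epsilon T_M(\beta)\ge L+B-O(1)$.*

*Proof.* Let $T=T_M(\beta)$. Since $n\ge L^2$, we may assume $T\le n$. Let $\pi_t$ be the release probability of a fixed item when $t$ clients hold it and the rest hold a second fixed item. Then $\pi_0=0$, and privacy gives $\pi_t\le\delta e^{\epsilon t}/(e^\epsilon-1)$.

Let $s\le T$ be the first index with $\pi_s\ge1/2$. Then $\epsilon s\ge L-O(1)$. Applying privacy to the complementary event gives
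$$\tfrac12<1-\pi_{s-1}\le e^{\epsilon(T-s+1)}\Big(\beta+\frac{\delta}{e^\epsilon-1}\Big),$$
so $\epsilon(T-s)\ge B-O(1)$. ∎

The next lemma extracts from any mechanism two sequences that behave like the release and miss probabilities of an independent rule.

**Lemma 4 (Decoupling).** *Let $n>L^{10}$ and $\gamma=2L^6/n$. Let $t_0\le K$ satisfy $\operatorname{miss}_M(t_0)\le1/2$. There are nonnegative numbers $p_t,q_t$ for $1\le t\le K$ with the following properties.*

*(i) $p_1\le L^3\delta$ and $q_{t_0}\le3/4$, and $p_t+q_t>7/8$ for all $t$.*

*(ii) $q_t\le L^3(\operatorname{miss}_M(t)+\delta)$ for all $t$.*

*(iii) For $1\le i<K$ and $1<j\le K$,*
$$p_{i+1}q_{j-1}-\gamma\min\{p_{i+1},q_{j-1}\}\le e^{\epsilon+4/L}\big(p_iq_j+\gamma\min\{p_i,q_j\}\big)+L^5\delta .$$

*If on every dataset $M$ releases all items of count at least $t_0$ together with probability at least $1/2$, we may also require $q_{t_0}\le\gamma$.*

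*Proof.* **Step 1: Marking a list of counts.** Fix $n$ items and one further filler item. Consider a finite list with entries in $\{1,\dots,K\}$. If its sum exceeds $n$, which we call an overflow, mark every entry $-$. Otherwise, do the following.

- Assign distinct, uniformly random non-filler items to the entries.
- Give each item as many clients as its entry specifies, and give the filler to the remaining clients.
- Order the clients uniformly at random and run $M$.
- Mark an entry $+$ if its item is released, and $-$ otherwise.

This procedure treats the entries symmetrically. Suppose one unit is moved between two entries, both staying in $\{1,\dots,K\}$. The sum is unchanged, so either both lists overflow or the two random datasets can be coupled to be neighbors. In both cases, the laws of the marks satisfy the $(\epsilon,\delta)$ inequality.

**Step 2: A random list and a noisy record.** Let $\mu=n/(2K^2)\ge2L^6$. The list has $C_t$ entries equal to $t$, where the $C_t$ are independent $\mathrm{Poisson}(\mu)$ variables. An overflow requires some $C_t>2\mu$, so it has probability at most $Ke^{-\mu/3}$. By Cauchy–Schwarz, $\mathbb E[C_t\mathbf 1\{\text{overflow}\}]\le\mu\delta$.

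Let $W_{t,\pm}$ be the number of entries with value $t$ and mark $\pm$. Let $R=\lceil L^2\rceil$, and set $Z=W+\xi$. The coordinates of $\xi$ are independent of each other and of everything else, and each takes the integer value $k\in[-R,R]$ with probability proportional to $e^{-|k|/L}$. Each endpoint has probability at most $\delta$. Hence, for every standard basis vector $\mathbf e$ and every set $\mathcal E$,
$$\Pr[\xi\pm\mathbf e\in\mathcal E]\le e^{1/L}\Pr[\xi\in\mathcal E]+\delta. \tag{4}$$

Define the following functions of $Z$:
$$p_t=\frac{\mathbb E[W_{t,+}\mid Z]}{\mu},\qquad q_t=\frac{\mathbb E[W_{t,-}\mid Z]}{\mu},\qquad c_{ij}=\frac{\mathbb E[W_{i,+}W_{j,-}\mid Z]}{\mu^2}.$$
Given $Z$, each coordinate of $W$ lies in an interval of length $2R$. Therefore, almost surely,
$$|W_{j,-}-\mu q_j|\le2R\le\gamma\mu . \tag{5}$$
Multiplying by $W_{i,+}\ge0$ and taking conditional expectations gives $|c_{ij}-p_iq_j|\le\gamma p_i$. The same argument applies with the two factors exchanged, so
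$$|c_{ij}-p_iq_j|\le\gamma\min\{p_i,q_j\}. \tag{6}$$

**Step 3: Privacy given the record.** Let $\Gamma_{ij}(\mathcal E)=\mathbb E[c_{ij}\mathbf 1\{Z\in\mathcal E\}]$. The product $W_{i,+}W_{j,-}$ counts ordered pairs of distinct entries, also when $i=j$. Use the symmetry of the marking, and apply the Poisson identity $\mathbb E[C_t\,g(C_t)]=\mu\,\mathbb E[g(C_t+1)]$ twice. This gives
$$\Gamma_{ij}(\mathcal E)=\Pr\nolimits_{ij}\big[\text{the tagged marks are }(+,-),\ \ W^\circ+\mathbf e_{i,+}+\mathbf e_{j,-}+\xi\in\mathcal E\big].$$
Under $\Pr_{ij}$, two tagged entries with values $i$ and $j$ are appended to the Poisson list before it is marked, and $W^\circ$ counts only the untagged entries.

Let $\Gamma^\circ_{ij}$ be the same probability without the two basis vectors. We compare, in order,
$$\Gamma_{i+1,j-1},\qquad \Gamma^\circ_{i+1,j-1},\qquad \Gamma^\circ_{ij},\qquad \Gamma_{ij}.$$
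The first and last comparisons each use (4) twice, conditionally on the list and its marks. The middle comparison is Step 1, applied conditionally on the untagged list and on $\xi$. With $\epsilon'=\epsilon+4/L$, we obtain
$$\Gamma_{i+1,j-1}(\mathcal E)\le e^{\epsilon'}\Gamma_{ij}(\mathcal E)+5e^{\epsilon'}\delta .$$
Take $\mathcal E$ to be the set of records on which $c_{i+1,j-1}>e^{\epsilon'}c_{ij}$. Then
$$\mathbb E\big[(c_{i+1,j-1}-e^{\epsilon'}c_{ij})^+\big]\le5e^{\epsilon'}\delta. \tag{7}$$

**Step 4: Fixing the record.** An item of count one is released with probability at most $\delta$, because it is absent from some neighboring dataset. Thus $\mathbb Ep_1\le\delta$. The overflow bound gives $\mathbb Eq_t\le\operatorname{miss}_M(t)+\delta$. Also, $p_t+q_t=\mathbb E[C_t\mid Z]/\mu$ has mean $1$ and variance at most $1/\mu$.

Apply the inequalities of Markov and Chebyshev to these bounds and to (7), and take a union bound. With probability $1-O(1/L)$, the following hold for all indices:
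$$p_1\le L^3\delta,\qquad p_t+q_t>\tfrac78,\qquad q_t\le L^3(\operatorname{miss}_M(t)+\delta),\qquad c_{i+1,j-1}\le e^{\epsilon'}c_{ij}+L^5\delta .$$
By (6), the last inequality implies (iii). Markov's inequality also gives $\Pr[q_{t_0}\le3/4]\ge0.3$. Hence some value of $Z$ satisfies (i)–(iii).

Under the additional hypothesis, $W_{t_0,-}=0$ with probability at least $0.4$. On that event (5) gives $q_{t_0}\le\gamma\le3/4$, so some value of $Z$ satisfies this as well. ∎

For an independent rule, $p_t=\pi(t)$ and $q_t=1-\pi(t)$ satisfy (i)–(iii) with $\gamma=0$, for every $n\ge L^2$. Indeed, $i+j\le n$, so we can take two items with counts $i$ and $j$. Property (iii) then follows from Definition 1, applied to the event that the first is released and the second is not.

**Lemma 5.** *Suppose $p,q$ satisfy (i) and (iii), either with $n>L^{10}$ and $\gamma=2L^6/n$, or with $\gamma=0$. Suppose also that $\min_tq_t\le1/8$. Then there are $\rho,\sigma>0$ with $\rho+\sigma\le1$ such that $\bar\epsilon\,t_0\ge U_{N'}(L')$ and*
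$$\bar\epsilon\,t\ge U_{N'}(L')+V_{N'}(y)\qquad\text{whenever }0\le y\le L'\text{ and }q_t\le e^{-y}/8 .$$
*If $\gamma=0$ or $N\ge L/2$, one can take $\rho+\sigma=1$.*

*Proof.* **Step 1: Slopes.** For $x\in[0,L']$, let $i(x)$ be the least $i\ge1$ with $p_{i+1}>e^{-x}/8$. By (i), $p_1\le e^{-L'}/8$ and $p_{t_0}>1/8$. So $i(x)$ exists, $i(x)\le i(0)<t_0$, and $p_t\le e^{-x}/8$ for all $t\le i(x)$.

For $y\in[0,L']$, let $j(y)$ be the least $j$ with $q_j\le e^{-y}/8$, if there is one. By assumption $j(0)$ exists. Since $q_t>3/4$ for $t\le i(0)$, we have $j(y)>i(0)$. Define the step functions
$$a(x)=\frac1{\bar\epsilon}\ln\frac{p_{i(x)+1}}{p_{i(x)}},\qquad b(y)=\frac1{\bar\epsilon}\ln\frac{q_{j(y)-1}}{q_{j(y)}} .$$
These values are positive, and Step 2 shows that they are finite. Put $b(y)=0$ where $j(y)$ does not exist.

The set of $x$ with $i(x)=i$ has length at most $\ln(p_{i+1}/p_i)$. Each value of $i$ therefore contributes at most $\bar\epsilon$ to $\int dx/a$. The same holds for $j$ and $b$. Hence, whenever $j(y)$ exists,
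$$\int_0^{L'}\frac{dx}{a(x)}\le\bar\epsilon\,i(0),\qquad \int_0^y\frac{ds}{b(s)}\le\bar\epsilon\,\big(j(y)-i(0)\big). \tag{8}$$

**Step 2: The slopes share the budget.** Let
$$\mathcal R=\{(x,y):x,y\ge0,\ x+y\le L',\ \min\{x,y\}\le N'\},$$
where the last condition is dropped if $\gamma=0$. We claim that
$$a(x)+b(y)\le1\qquad\text{on }\mathcal R. \tag{9}$$

Suppose first that $j=j(y)$ exists. Let $i=i(x)$ and $P=p_{i+1}q_{j-1}$. Then $P>e^{-L'}/64=L^{20}\delta/64$. If $\gamma>0$, then also $\max\{p_{i+1},q_{j-1}\}>e^{-N'}/8=L^{10}/(8n)$, so
$$\gamma\min\{p_i,q_j\}\le\gamma\min\{p_{i+1},q_{j-1}\}\le16L^{-4}P .$$
Now (iii) gives $(1-O(L^{-4}))P\le e^{\epsilon+4/L}p_iq_j$. Thus $P\le e^{\bar\epsilon}p_iq_j$, which is (9). If $j(y)$ does not exist, (9) follows from the case $(x,0)\in\mathcal R$.

**Step 3: Averaging.** By (8), it suffices to find shares such that
$$\int_0^{L'}\frac{dx}{a(x)}\ge U_{N'}(L'),\qquad \int_0^y\frac{ds}{b(s)}\ge V_{N'}(y)\quad\text{for all }y\le L'. \tag{10}$$
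Replace $a$ and $b$ by their running maxima. This does not increase the integrals. It preserves (9), because $\mathcal R$ is closed under decreasing either coordinate. Both functions are now positive and nondecreasing.

We use two facts. By Jensen's inequality, the integral of $1/a$ over an interval is at least its length divided by the mean of $a$ there, and likewise for $b$. Also, the mean of a nondecreasing function over an initial part of an interval is at most its mean over the whole interval.

*Case 1: $\gamma=0$ or $N\ge L/2$.* The condition $N\ge L/2$ gives $2N'\ge L'$, so in either situation $\mathcal R$ is the whole triangle $x+y\le L'$. Let $\sigma$ be the mean of $b$ on $[0,L']$, and let $\rho=1-\sigma$. Since $a(x)\le1-b(L'-x)$, the mean of $a$ is at most $\rho$. The two integrals in (10) are thus at least $L'/\rho$ and $y/\sigma$, as required.

*Case 2: otherwise.* Here $0<2N'<L'$. Let $\rho$ and $\sigma$ be the means of $a$ and $b$ on $[0,N']$. Since $[0,N']^2\subseteq\mathcal R$, we have $\rho+\sigma\le1$.

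For $x\in[N',L'-N']$, (9) gives $a(x)\le1-b(N')\le1-\sigma$. For $x\in[L'-N',L']$, it gives $a(x)\le1-b(L'-x)$, and the right side has mean $1-\sigma$ on that interval. So the mean of $a$ on $[N',L']$ is at most $1-\sigma$. In the same way, the mean of $b$ on $[N',L']$ is at most $1-\rho$. Applying the two facts on $[0,N']$ and on $[N',L']$ gives (10). ∎

**Proof of Theorem 3.** We first find $\rho_0,\sigma_0\ge0$ with $\rho_0+\sigma_0\le1$ such that, with these shares in (1) and the convention $0/0=0$,
$$\bar\epsilon\,T_M(\beta)\ge U_{N'}(L')+V_{N'}(B')\qquad\text{whenever }T_M(\beta)\le K. \tag{11}$$

*Case 1: $T_M(L^{-20})>K$.* Every $\beta$ covered by (11) exceeds $L^{-20}$, so $B'=0$. Take $(\rho_0,\sigma_0)=(1,0)$. The right side of (11) is $L'$, and Lemma 3 applies.

*Case 2: Case 1 fails, $n\le L^{10}$, and $M$ is not an independent rule.* Here $N'=0$. Take $(\rho_0,\sigma_0)=(0,0)$. The right side of (11) is $L'+B'$, and Lemma 3 applies again.

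*Case 3: all remaining mechanisms.* Let $t_0=T_M(1/2)\le K$. Take the sequences $\pi$ and $1-\pi$ if $M$ is an independent rule, and those of Lemma 4 otherwise. By (ii), $q_K\le L^3(L^{-20}+\delta)\le1/8$, so Lemma 5 provides shares.

Let $T=T_M(\beta)\le K$. If $B'=0$, then (11) follows from $T\ge t_0$. If $B'>0$, then (ii) gives
$$q_T\le2L^3e^{-B}=2L^{-17}e^{-B'}\le e^{-B'}/8,$$
and (11) follows from Lemma 5 with $y=B'$.

If $N\ge L/2$ or $M$ is an independent rule, Case 2 does not occur, and $\rho_0+\sigma_0=1$.

We now move the shares away from zero by setting
$$\rho=(1-2\theta)\rho_0+\theta,\qquad \sigma=(1-2\theta)\sigma_0+\theta. \tag{12}$$
Their sum is at most one, and it equals one if $\rho_0+\sigma_0=1$. Each denominator $v$ in (1) becomes $(1-2\theta)v+\theta$. Hence the right side of (11) grows by a factor of at most $1/(1-2\theta)$.

With the new shares, replacing $(N',L',B')$ by $(N,L,B)$ adds at most $O(\kappa/\theta)=O(\theta L)$. Since $\Phi_{\rho,\sigma}(B)\ge L$, this proves the theorem when $T_M(\beta)\le K$. When $T_M(\beta)>K$, it holds because $\Phi_{\rho,\sigma}(B)\le2L/\theta\le\epsilon K$. ∎

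## Appendix D. Proofs of Theorem 4 and the Corollaries

**Proof of Theorem 4.** Both lower bounds follow from Theorem 3 and Lemma 1. For the upper bounds, take the minimizing shares of Lemma 1 and adjust them by (12). This raises $\Phi$ by a factor of at most $1/(1-2\theta)$. Then apply Theorems 1 and 2, using Remark 2 for independent rules. ∎

**Proof of Corollary 1.** Theorem 3 gives shares with $\sigma=1-\rho$. At $\beta=1/2$ it yields $\rho\ge1/c-o(1)$. At $\beta=0$ it yields
$$\epsilon T_M(0)\ge(1-o(1))\frac{L}{\rho(1-\rho)} .$$
The function $1/(\rho(1-\rho))$ is continuous on $(0,1)$ and increasing on $[1/2,1)$, and its value at $1/c$ is $c^2/(c-1)$. This proves the lower bound. Attainment follows from Theorem 2. ∎

**Proof of Corollary 2.** For the upper bound, apply Theorem 4 for independent rules with $\beta=1/(2n)$, and take a union bound over at most $n$ items.

For the lower bound, we may assume $T\le K$. If $n\le L^{10}$, the claimed value is $(1\pm O(\theta))L/\epsilon$, and Lemma 3 suffices. Otherwise set $B=\min\{N,L\}$ and apply the last part of Lemma 4 with $t_0=T$. It gives $q_T\le\gamma\le e^{-B'}/8$. Lemma 5 then gives $\bar\epsilon T\ge U_{N'}(L')+V_{N'}(B')$.

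Adjusting the shares by (12), we obtain $\epsilon T\ge(1-O(\theta))\Phi_{\rho,\sigma}(B)$. Since $N\ge B>LB/(L+B)$, Lemma 1 gives $\Phi_{\rho,\sigma}(B)\ge(\sqrt L+\sqrt B)^2$. ∎

**Proof of Corollary 3.** Given estimates with error at most $E$, release the items whose estimate exceeds $E$. This is a discovery mechanism with $T_M(0)\le2E+1$. Theorem 4 with $B=L$ gives the lower bound.

Conversely, let $J=(U_\nu(\Lambda)+V_\nu(\Lambda))/\epsilon$. The output of FT confines the count of each released item to a known interval of length $J$. It confines the count of every other item to $[0,J]$. Reporting the midpoints gives error at most $J/2$. With the shares used in Theorem 4 for $\beta=0$, Theorem 2 gives
$$\epsilon J\le(1+O(\theta))\big(2L+4\sqrt{w(L-w)}\big).\qquad∎$$
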